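# THE RANDOMLY NORMALIZED BOOTSTRAP FOR ARBITRARY STATISTICS

Claude

*Autonomous unpublished manuscript*

Let an arbitrary real statistic be computed from $m\sim cn$ draws with replacement from $n$ i.i.d. observations. Suppose that its conditional law, centred and scaled by arbitrary functions of the data, converges in probability to a nonrandom, nondegenerate law $G$. For the mean, with $m=n$, Hall found that $G$ is normal or Poisson. We determine what can happen for general statistics when $G$ has no atom of mass $e^{-c}$ or more. Provided no single observation affects the limit, there are two possibilities. Either the scale is asymptotically nonrandom and the centring is asymptotically normal, or the scale is asymptotically lognormal and the centring is asymptotically an affine function of it. The proviso holds automatically when $c<\log2$. It cannot be dropped when $c>\log 2$: with random scaling, the ordinary bootstrap can be consistent for an estimator whose normalized error is asymptotically uniform.

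**1. Introduction.** Hall [13] asked when the bootstrap distribution of a mean converges at all, if its location and scale may be chosen after seeing the data. He found a normal limit for light tails, and a Poisson limit when one observation dominates the sample. Related results for the mean are due to Athreya [1], Giné and Zinn [10], Sepanski [18] and Mason and Shao [17]. They rest on limit theory for sums.

Beyond the mean, necessary conditions have been obtained under structural assumptions. These include linearity (Mammen [16]), directional differentiability (Dümbgen [7], Fang and Santos [9]), local asymptotic normality (Beran [3]) and approximability by smooth functions (Austern and Syrgkanis [2]). Here we take up Hall's question, including its random scale, for statistics that are merely measurable. With resample size $m\sim cn$ and a nonrandom, nondegenerate bootstrap limit $G$, our conclusions are as follows.

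1. Either the random location and log-scale are tight after a deterministic normalization, or, with probability not tending to zero, omitting one particular observation collapses the bootstrap distribution to a point. The second alternative gives $G$ an atom of mass at least $e^{-c}$. Hall's Poisson law attains this bound. [Theorem 2.1 and Remark 2.1.]
2. Suppose there is no such atom and no single observation affects the limit. Then the normalizing variables are asymptotically normal or lognormal, possibly with zero variance. The law $G$ determines which case holds and the exact range of possible variances. [Theorem 2.2.]
3. Under those conditions, an estimator that centres its own bootstrap is itself asymptotically normal or lognormal. The lognormal case occurs for an ordinary order statistic. [Remarks 2.2 and 2.3.]
4. When $c<\log2$ the condition on single observations follows from the condition on atoms. When $c>\log2$ it does not, and the centring can have any compactly supported limit law. For $m=n$, consistency under random scaling then does not imply normality. [Theorems 2.2 and 2.3.]

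Several tools are borrowed. The last step of Lemma 3.2 is the characteristic function proof of Hájek's convolution theorem [12]. The passage from a small Hessian to normality is the second order Poincaré method of Chatterjee [5], developed on Poisson space in [14]. Counting zeros of determinants, as in Lemma 3.3, is a device from transcendence theory. The alternating series in Theorem 2.3 inverts binomial thinning in the manner of Good and Toulmin [11].

We use the following notation. The sample $\mathscr X=\{X_1,\dots,X_n\}$ is i.i.d. on a measurable space, and both the space and the law may depend on $n$. The resample $X_1^*,\dots,X_m^*$ is drawn from $\mathscr X$ with replacement, where $m/n\to c\in(0,\infty)$. Put $T^*=t_n(X_1^*,\dots,X_m^*)$ for any measurable real function $t_n$. Let $\hat G_n$ be the law of $T^*$ given $\mathscr X$, and $\hat G_{n,i}$ its law given also that index $i$ is not drawn.

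An *affine map* is a map $g(x)=A+Bx$ with $B>0$, and $g\mu$ is the image of the law $\mu$. Laws of the form $gG$ are *of type* $G$. Given $\mathscr X$-measurable $A_n$ and $B_n>0$, we write $g_n(x)=A_n+B_nx$. The Lévy and Kolmogorov distances are $d$ and $d_K$.

**2. Results.** Our basic hypothesis is that $(T^*-A_n)/B_n$ has a nonrandom, nondegenerate conditional limit $G$:
$$d(g_n^{-1}\hat G_n,\,G)\to_p0.\tag{2.1}$$

THEOREM 2.1. *Under* (2.1), *at least one of the following holds.*

(a) *There are constants $a_n$ and $b_n>0$ such that $(A_n-a_n)/b_n$ and $\log(B_n/b_n)$ are tight.*

(b) *Along a subsequence there are $\varepsilon_n\to0$ such that, with probability bounded away from zero, some $\hat G_{n,i}$ gives mass at least $1-\varepsilon_n$ to an interval of length $\varepsilon_nB_n$. In this case $G$ has an atom of mass at least $e^{-c}$.*

REMARK 2.1. Let $X=e^{1/U}$ with $U$ uniform on $(0,1)$. The sum of the sample is asymptotic to its maximum. Hence (2.1) holds for $T^*=\sum X_j^*$, $A_n=0$ and $B_n=\max X_i$, with $G$ Poisson of mean $c$, as in [13]. Alternative (a) fails, and for $c\le1$ the largest atom of $G$ has mass exactly $e^{-c}$.

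We therefore study the case where
$$\text{every atom of }G\text{ has mass less than }e^{-c}.\tag{2.2}$$
The condition that no single observation affects the limit is
$$\max_{i\le n}d(g_n^{-1}\hat G_{n,i},\,G)\to_p0.\tag{2.3}$$
The laws $\hat G_{n,i}$ are those inspected in Efron's jackknife-after-bootstrap [8].

By a *flow* we mean either the translations $\gamma_t(x)=x+t$, or the dilations $\gamma_t(x)=\alpha+e^t(x-\alpha)$ about a fixed centre $\alpha$. Suppose $G$ is the law of $\gamma_W(Y)$, where $W$ is $N(0,v)$, $v>0$, and $Y$ is independent of $W$. We then say that $G$ has a *normal factor*, or a *lognormal factor with centre* $\alpha$, of variance $v$. By Lemma 3.1 this is possible for at most one flow, called the flow of $G$, and there is a largest variance $v(G)$. If $G$ has no factor, we put $v(G)=0$ and take its flow to be the translations.

THEOREM 2.2. *Assume* (2.1) *and* (2.2). *If $c<\log2$, then* (2.3) *holds. For any $c$, if* (2.3) *holds, there are constants $a_n$ and $b_n>0$ with the following properties.*

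(a) *If $G$ has no lognormal factor, then $B_n/b_n\to_p1$. Put $S_n=(A_n-a_n)/b_n$.*

(b) *If $G$ has a lognormal factor with centre $\alpha$, then $(A_n+\alpha B_n-a_n)/b_n\to_p0$. Put $S_n=\log(B_n/b_n)$.*

*In both cases $S_n$ is tight, and each of its subsequential limit laws is normal, with variance satisfying*
$$0\le\sigma^2\le(e^c-1)\,v(G).\tag{2.4}$$
*Conversely, for every $c$, every nondegenerate $G$ and every $\sigma^2$ satisfying* (2.4), *there is an example in which* (2.1), (2.3) *and the appropriate one of* (a), (b) *hold, and $S_n$ is $N(0,\sigma^2)$.*

REMARK 2.2. Under these conditions let $A_n=T_n$ be an estimator. Every subsequential limit of $(T_n-a_n)/b_n$ is then normal or a multiple of a lognormal variable, constants being allowed. Suppose also that the bootstrap is consistent, in the sense that $(T_n-\theta_n)/B_n$ converges in law to $G$ for some constants $\theta_n$. In case (a), $G$ is normal. In case (b) this ratio is $-\alpha+(a_n-\theta_n)/B_n+o_p(1)$, so $G$ is lognormal up to location and sign.

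REMARK 2.3. Case (b) arises naturally. In the population of Remark 2.1, let $\hat u$ be the empirical $n^{-1/3}$-quantile of the $U_i$. Then $T_n=e^{1/\hat u}$ is the $\lceil n^{2/3}\rceil$th largest observation. Normal approximation of the binomial law shows that $n^{2/3}(\hat u-n^{-1/3})$ is asymptotically $N(0,1)$, and that $n^{2/3}(\hat u^*-\hat u)$ is conditionally asymptotically $N(0,1/c)$. So $\log T_n-n^{1/3}$ is asymptotically $N(0,1)$, and (2.1) holds with $A_n=B_n=T_n$. Here $G$ is the law of $e^W-1$, with $W$ distributed as $N(0,1/c)$. Lognormal limits for intermediate order statistics go back to Chibisov [6].

The constant $\log2$, at which a resample contains half of the observations, cannot be increased.

THEOREM 2.3. *Let $c>\log2$.*

(a) *For each compactly supported law $H$ there is an example satisfying* (2.1) *in which $G$ is a Laplace law, $B_n=1$, and $A_n$ converges in law to $H$.*

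(b) *Let $H$ be a law on $[0,1]$ with a continuous, positive density there. There is an example satisfying* (2.1) *in which $G$ is a translate of $H$, and $A_n/B_n$ also converges in law to $G$.*

*When $m=n$ we may arrange in both cases that $A_n=t_n(X_1,\dots,X_n)$.*

REMARK 2.4. The statistics in Theorem 2.3 are built for the purpose, and use the ties and the order of the resample. They show that, for $m=n$, a general theorem needs some condition such as (2.3). We do not treat $c=\log2$ without (2.3), nor do we classify the limits that violate (2.2).

**3. Proofs.** The first four lemmas concern a fixed nondegenerate law $G$. Throughout, $q=1-p$, the letter $C$ denotes constants, and a *test function* is an element of $C_c^\infty(\mathbb R)$.

We use three facts about analytic functions [4]. A zero-free entire function of order $\rho<\infty$ is the exponential of a polynomial of degree at most $\rho$. An entire quotient of entire functions of finite order, or of exponential type, has the same property. The third is Carlson's theorem with multiplicities. A function analytic and of exponential type in a closed right half-plane vanishes identically if it has zeros of order at least $k$ at the integers there, and is $O(e^{\tau|\operatorname{Im}z|})$ on the boundary with $\tau<k\pi$.

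LEMMA 3.1. *$G$ has a factor for at most one flow, and the variances of its factors have a finite maximum.*

PROOF. Suppose $G$ has a lognormal factor with centre $\alpha$. On $(\alpha,\infty)$ it has density
$$(x-\alpha)^{-1}E\big[\phi_v\{\log(x-\alpha)-\log(Y-\alpha)\};\,Y>\alpha\big],$$
where $\phi_v$ is the $N(0,v)$ density. This continues analytically to $\mathbb C\setminus(-\infty,\alpha]$, with modulus at most $C/|x-\alpha|$. The analogous statement holds to the left of $\alpha$.

If $G$ also had a normal factor, its density would be entire and would vanish at infinity, hence everywhere. If there were a second centre $\alpha'>\alpha$, the continuations from $(\alpha,\infty)$ and $(-\infty,\alpha')$ would join into an entire function vanishing at infinity, and again $G$ would have no mass.

A factor of variance $v$ bounds a characteristic function by $e^{-vu^2/2}$: that of $G$, or that of $\log|x-\alpha|$ under $G$ given $x\ne\alpha$. So the variances are bounded. The corresponding variables $Y$ are then tight, and the supremum is attained. □

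LEMMA 3.2. *Let $T$ have law $G$ and let $W$, on the same space, be $N(0,s)$. Put $\mu_h=E(e^{hW-h^2s/2};T\in\cdot)$. If $\mu_h$ is of type $G$ for every real $h$, then $\mu_h=\gamma_{\beta h}G$, where $\gamma$ is the flow of $G$ and $\beta^2\le s\,v(G)$.*

PROOF. Assume $s>0$. Let $\mu_h$ be the law of $A(h)+B(h)T$. By convergence of types, $A$ and $B$ are continuous, with $A(0)=0$ and $B(0)=1$.

For bounded measurable $\psi$, the function $\Phi(h)=\int\psi\,d\mu_h^{\otimes k}$ is entire, of order at most 2, and has bounded derivative on $\mathbb R$. Suppose $|\Phi|$ is a nonzero constant on $\mathbb R$. Then $\Phi(z)\overline{\Phi(\bar z)}$ is constant, so $\Phi$ has no zeros. Its argument on $\mathbb R$ is therefore a polynomial, and is affine because $\Phi'$ is bounded.

Apply this to $\psi(x,y)=(y-x)^{iu}I(x<y)$ with small $u\neq0$. It gives $B(h)=e^{bh}$. If $b=0$, apply it to $e^{iux}$, obtaining $A(h)=\beta h$.

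Suppose $b\ne0$. For $|\delta|\le1$, the total variation distance between $\mu_h$ and $\mu_{h+\delta}$ is bounded away from 1. So the intervals $A(h)\pm CB(h)$ and $A(h+\delta)\pm CB(h+\delta)$ meet, and $|A(h+\delta)-A(h)|\le Ce^{bh}$. Hence $A(h)$ has a finite limit $\alpha$ as $bh\to-\infty$.

Fix $\delta$, and put $\Phi_u(h)=\int e^{iux}\mu_h(dx)$ and $R(h)=A(h)-e^{-b\delta}A(h+\delta)$. Then
$$\Phi_u(h)=e^{iuR(h)}\,\Phi_{ue^{-b\delta}}(h+\delta).$$
No $\Phi_u$ vanishes identically, since $|\Phi_u(h)|\to1$ as $bh\to-\infty$. Thus $e^{iuR}$ has a meromorphic extension for every real $u$. As $e^{iR}$ has meromorphic roots of every order, it has neither zeros nor poles. It is of finite order, so $R$ is a polynomial. Letting $bh\to-\infty$ shows that $R\equiv\alpha(1-e^{-b\delta})$. Taking $h=0$ gives $A(\delta)=\alpha(1-e^{b\delta})$.

In either case $\mu_h=\gamma_{\beta h}G$ for some flow. Consider functions $\chi$ with $\chi\circ\gamma_t=e^{iut}\chi$: namely $e^{iux}$ for translations, and $|x-\alpha|^{iu}I\{\pm(x-\alpha)>0\}$ and $I(x=\alpha)$ for dilations. They determine laws, and
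$$E\{\chi(T)e^{hW}\}=e^{h^2s/2+iu\beta h}E\chi(T)$$
for real, hence all complex, $h$. Put $Y=\gamma_{-\beta W/s}(T)$ and $h=iy-iu\beta/s$. We obtain $E\{\chi(Y)e^{iyW}\}=e^{-sy^2/2}E\chi(Y)$, so $Y$ is independent of $W$. If $\beta\ne0$, this exhibits a factor of variance $\beta^2/s$. □

LEMMA 3.3. *Let $0<p<1/2$, and let $Q_0,Q_1,\dots$ be probability laws. If $M_k=\sum_j\binom kjp^jq^{k-j}Q_j$ is of type $G$ for every $k\ge0$, then $M_k$ does not depend on $k$.*

PROOF. Let $\beta_k$ be the logarithm of the scale of $M_k$ relative to $G$. Let $\pi_z(j)$ be the coefficient of $w^j$ in $(q+pw)^z$. Integrate $(y-x)^{it}I(x<y)$ against $M_k^{\otimes2}$ and divide by the integral against $G^{\otimes2}$. For $|t|\le t_0$, with $t_0$ small, this gives
$$e^{it\beta_k}=E_t(k),\qquad E_t(z)=\sum_{j,l}\pi_z(j)\pi_z(l)\psi_t(j,l),\tag{3.1}$$
where $\psi_t$ is uniformly bounded and continuous in $t$. We show that any real sequence satisfying (3.1) is constant. This suffices, because once the scales are equal, integration of $e^{itx}$ gives (3.1) for the locations.

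Cauchy's estimate on a circle of radius between 1 and $q/p$ shows that $E_t$ is entire, with
$$|E_t(z)|\le C\exp(C|\operatorname{Re}z|+\tau|\operatorname{Im}z|),\qquad\tau<\pi.$$
The coefficients of $(w-1)(q+pw)^k$ have absolute sum $O(k^{-1/2})$. Multiplying $j$ such factors, and using Leibniz's rule, we find that the $j$th differences of $E_t(k)$ in $k$ are $O(k^{-j/2})$, uniformly in $t$. In particular $\beta_{k+1}-\beta_k=O(k^{-1/2})$ and $\beta_k=O(k^{1/2})$.

*Finite rank.* An $N\times N$ matrix $[E_{s_i+t_j}(z)]$, with $|s_i|,|t_j|<t_0/2$, has rank one at each integer $z\ge0$. Its determinant vanishes there to order at least $N-1$. By Carlson's theorem it vanishes identically once $N\tau<(N-1)\pi$.

Let $r$ be the largest rank attained by such matrices, over all $z$. Fix an $r\times r$ matrix $\mathbf E(z)$ of this form with $\det\mathbf E\not\equiv0$, and put
$$\mathbf E^\varepsilon=[E_{s_i+t_j+\varepsilon}],\qquad U_\varepsilon=\mathbf E^{-1}\mathbf E^\varepsilon,$$
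for $|\varepsilon|\le\varepsilon_0$ with $\varepsilon_0$ small. Where $\det\mathbf E(z)\ne0$, maximality of $r$ gives $\mathbf E^{\varepsilon+\varepsilon'}=\mathbf E^\varepsilon\mathbf E^{-1}\mathbf E^{\varepsilon'}$. Hence $U_\varepsilon(z)=\exp\{i\varepsilon L(z)\}$ for a matrix $L(z)$. Call its eigenvalues $\ell_1(z),\dots,\ell_r(z)$.

*An algebraic equation.* Near a zero $z_0$ of $\det\mathbf E$, the eigenvalues of $U_{\pm\varepsilon_0}$ are $O(|z-z_0|^{-\nu})$ for some $\nu$. Those of $U_{\pm\varepsilon}$ are then $O(|z-z_0|^{-\nu|\varepsilon|/\varepsilon_0})$. For small $\varepsilon$, the coefficients of the characteristic polynomial of $U_{\pm\varepsilon}$ are meromorphic and $o(|z-z_0|^{-1})$, so they are analytic at $z_0$. Thus each $\operatorname{Im}\ell_i$ is locally bounded.

It follows that these coefficients are entire for all $|\varepsilon|\le\varepsilon_0$. Being quotients of functions of exponential type, they are of exponential type. Therefore $|\operatorname{Im}\ell_i(z)|\le C(1+|z|)$, and
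$$|\operatorname{tr}U_\varepsilon(z)|\le r\exp\{C|\varepsilon|(1+|z|)\}.$$
By Cauchy's formula on $|z|=1/|\varepsilon|$, a divided difference of $\operatorname{tr}U_\varepsilon$ at $j+2$ fixed points is $O(|\varepsilon|^{j+1})$. Its coefficient of $\varepsilon^j$ must vanish, so $\operatorname{tr}L(z)^j$ is a polynomial in $z$. Hence $P(z,\ell)=\det\{\ell-L(z)\}$ is a polynomial in both variables.

The Cayley–Hamilton theorem gives $P(z,-i\partial_\varepsilon)\mathbf E^\varepsilon(z)=0$. Let $z\to k$, treating this as an identity between distributions in $\varepsilon$. We get $P(k,\beta_k)=0$.

*One branch.* In a right half-plane the distinct roots of $P(z,\cdot)$ are analytic and have Puiseux expansions at infinity. Keep those that equal $\beta_k$ at infinitely many $k$. They are $O(|z|^{1/2})$, and for some $\nu\ge1$ any two differ by at least $k^{-\nu}$ at large integers $k$.

Choose $j>2\nu$ and fix $t\ne0$. In any window of $rj$ consecutive integers near a large $k$, some root $\ell$ agrees with $\beta$ at $j$ points. On this window $e^{it\beta}-e^{it\ell}$ has $j$ zeros and has $j$th differences $O(k^{-j/2})$. So it is $O(k^{-j/2})$ throughout the window. Since $\beta-\ell=o(1)$ there, also $\beta-\ell=O(k^{-j/2})$, which forces $\beta=\ell$ on the window.

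Overlapping windows show that a single root satisfies $\ell(k)=\beta_k$ for all large $k$. Carlson's theorem now gives $E_t=e^{it\ell}$ in a half-plane, for every $|t|\le t_0$. Thus $E_tE_{-t}\equiv1$, and $E_t$ is the exponential of an affine function. As $E_t(k+1)/E_t(k)\to1$, the sequence $e^{it\beta_k}$ is constant for every small $t$. Hence so is $\beta_k$. □

To recognize types, put $\theta_\delta(x)=\min(1,x^+/\delta)$ for $\delta>0$, and $\theta_0(x)=I(x>0)$. Take $k\ge0$ and $\varphi_1,\dots,\varphi_k$ from a countable, uniformly dense set of test functions. Define
$$I_\delta(\mu)=\iint\theta_\delta(y-x)\prod_{j=1}^k\Big\{\int\varphi_j\Big(\frac{t-x}{y-x}\Big)\mu(dt)\Big\}\mu(dx)\mu(dy).$$
Each $I_0$ is affine invariant, and each $I_\delta$ with $\delta>0$ is weakly continuous.

LEMMA 3.4. *Let $\mu_n$ converge weakly to a nondegenerate law $\mu$, and let $\delta_n\ge0$. If $I_{\delta_n}(\mu_n)\to I_0(G)$ for all these functionals, then $\mu$ is of type $G$.*

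PROOF. The numbers $I_{\delta_n}(\mu_n)$ are moments of a finite measure on the vaguely compact space of subprobability laws. That measure is carried by affine images of $\mu_n$. By the Stone–Weierstrass theorem it converges to the corresponding measure for $G$, which is nonzero and is carried by laws of type $G$. So suitable affine images of $\mu_n$ converge to a law of type $G$. Apply convergence of types. □

We next pass to a Poisson sample. Attach independent uniform labels to the observations, so that they are distinct. Extend the sample to an infinite sequence and let $\eta=\{X_1,\dots,X_N\}$, where $N$ is an independent Poisson variable with mean $n$. Let $\lambda$ be the intensity measure of $\eta$. We write $\zeta+x$ and $\zeta-x$ for insertion and deletion; deleting an absent point has no effect.

For a function $F$ of finite sets and $S\subset\zeta$, put
$$D_SF(\zeta)=\sum_{R\subset S}(-1)^{|R|}F(\zeta\setminus R),\qquad\Gamma_kF=\sum_{|S|=k}|D_SF|^2.$$
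If $F$ is bounded and has Wiener–Itô components $F_{(j)}$, the Mecke formula and the chaos expansion [15, Chapters 4 and 18] give
$$E\,\Gamma_kF(\eta)=\sum_j\binom jkE|F_{(j)}|^2.\tag{3.2}$$
This includes the Poincaré inequality $\operatorname{var}F\le E\,\Gamma_1F$.

Let $\zeta^\rho$ retain the points of $\zeta$ independently with probability $\rho$, and let $\xi_x$ indicate retention. Let $\mathscr A$ be the class of sequences $F=F_n$ of the form $F(\zeta)=E\psi_n(\zeta^\rho)$, with $\rho\in(0,1)$ fixed and $\psi_n$ uniformly bounded. A union of independent thinnings is a thinning. So $\mathscr A$ contains expectations of bounded functions of several independent thinnings, and is an algebra.

For $F\in\mathscr A$ and $w\in\mathbb C^\zeta$, define
$$F(\zeta;w)=\sum_{S\subset\zeta}D_SF(\zeta)\prod_{x\in S}w_x=E\Big[\psi_n(\zeta^\rho)\prod_{x\in\zeta}\Big\{1+w_x\frac{\xi_x-\rho}{1-\rho}\Big\}\Big].\tag{3.3}$$
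When $-1\le w_x\le0$, both expressions equal the mean of $F$ after points are deleted independently with probabilities $-w_x$. Being polynomials, they agree for all $w$. Comparing coefficients and using Parseval's identity gives
$$\sum_k\{(1-\rho)/\rho\}^k\,\Gamma_kF(\zeta)\le\sup|\psi_n|^2.\tag{3.4}$$
So each $\Gamma_kF$ is bounded, uniformly in $n$ and $\zeta$. Below, $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

LEMMA 3.5. *If $\Delta\in\mathscr A$ and $\Delta(\eta)\to_p0$, then $\sup_{\|w\|\le K}|\Delta(\eta;w)|\to_p0$ for each $K$.*

PROOF. Put $Z_s=\sum_ks^k\Gamma_k\Delta(\eta)$. By (3.2), $EZ_s=\sum_j(1+s)^jE|\Delta_{(j)}|^2$. This tends to zero at $s=0$, and is bounded at $s=(1-\rho)/\rho$ by (3.4). By Hölder's inequality it tends to zero at intermediate $s$. Finally, the Cauchy–Schwarz inequality gives $|\Delta(\eta;w)|^2\le Z_s\exp(\|w\|^2/s)$. □

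Fix $1-e^{-c}<p'<p<1$. For a finite set $\zeta$, define a law $Q(\zeta)$ as follows. Generate the pattern of ties among $m$ draws from $n$ objects. If the pattern has at most $p'n$ classes and $|\zeta|\ge p'n$, fill the classes with distinct random points of $\zeta$ and evaluate $t_n$. Otherwise return zero. Put $M(\zeta)=EQ(\zeta^p)$. Then
$$qM(\zeta-x)\le M(\zeta).\tag{3.5}$$

LEMMA 3.6. *We have $d_K\{M(\mathscr X),\hat G_n\}\to0$ and $\max_id_K\{M(\mathscr X-X_i),\hat G_{n,i}\}\to0$. Moreover*
$$\sup_xd_K\{M(\eta-x),M(\mathscr X-x)\}\to_p0,$$
*where $x$ may also lie outside both samples.*

PROOF. If $|\zeta|\ge n-2n^{2/3}$, then $M(\zeta)$ and $Q(\zeta)$ are exponentially close in total variation. The number of classes divided by $n$ tends in probability to $1-e^{-c}$. Conditioning on the omission of an index therefore changes the law of the pattern by $o(1)$ in total variation. This proves the first two assertions.

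Condition on $N$, with $|N-n|\le n^{2/3}$, and on the larger set $\zeta$ of $\eta$ and $\mathscr X$. The smaller set $\zeta'$ arises by at most $n^{2/3}$ successive uniform deletions. Let $F$ be the mass that $Q$ gives to a fixed half-line. Then $F$ is a martingale under these deletions. So is $D_xF$, given that $x$ survives. By (3.4), $\Gamma_1F$ and $\Gamma_2F$ are bounded on the sets involved. Orthogonality of increments gives
$$E\Big[|F(\zeta')-F(\zeta)|^2+\sum_{x\in\zeta'}|D_xF(\zeta')-D_xF(\zeta)|^2+\sum_{x\in\zeta\setminus\zeta'}|D_xF(\zeta)|^2\Big]\le Cn^{-1/3}.$$
Apply this to the open and closed half-lines ending at a fine, finite grid of quantiles of $M(\zeta)$. By (3.5), every $M(\zeta-x)$ has small mass between consecutive grid points. The last assertion follows. □

PROOF OF THEOREM 2.1. Suppose $\log B_n$, centred at its median, is not tight. Then, along a subsequence, some fixed interquantile range tends to infinity, and it contains long intervals of vanishing probability. So there are $\delta>0$, $r_n>0$ and $\varepsilon_n\to0$ such that the events
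$$E^-=\{B_n\le\varepsilon_nr_n\},\qquad E^+=\{r_n\le\varepsilon_nB_n\}$$
each have probability at least $\delta$, and their union has probability tending to one.

Let $F=M^{\otimes2}\{(x,y):|x-y|\le r_n\}$, which belongs to $\mathscr A$. On $E^-$, an interval of length $r_n$ has $M(\eta)$-mass $1-o_p(1)$. By (3.5), both $F(\eta)$ and $\min_xF(\eta-x)$ are then $1-o_p(1)$. On $E^+$ we have $F(\eta)\le a+o_p(1)$, where $a<1$ is the largest mass of an atom of $G$.

Fix $\varepsilon<(1-a)/3$. Let $\Theta:[0,1]\to[0,1]$ be Lipschitz, equal to zero below $1-\varepsilon$ and to one above $1-\varepsilon/2$. Then $\liminf\operatorname{var}\Theta(F)\ge\delta^2$, and $\Gamma_1\Theta(F)$ is bounded. Outside an event of vanishing probability, $\Gamma_1\Theta(F)$ is zero on $E^-$, and on $E^+$ it is at most the number of $x$ with $F(\eta-x)>1-\varepsilon$. By (3.4) that number is at most a constant $K$ independent of $\varepsilon$. The Poincaré inequality yields
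$$\liminf P\{E^+,\ \max_xF(\eta-x)>1-\varepsilon\}\ge\delta^2/K.$$

For such an $x$, the law $M(\eta-x)$ gives mass exceeding $1-\varepsilon$ to an interval of length $2r_n$. Lemma 3.6 transfers this to $M(\mathscr X-x)$. On $E^+$ the law $\hat G_n$ is not so concentrated, so $x\in\mathscr X$ outside an event of vanishing probability. Letting $\varepsilon\to0$ slowly proves the first part of (b). The atom comes from $\hat G_n\ge(1-n^{-1})^m\hat G_{n,i}$.

Now let $\log(B_n/b_n)$ be tight, and suppose $A_n/b_n$, centred at its median, is not. Along a subsequence choose $r_n$ so that $|A_n-r_n|/b_n\to_p\infty$, each sign having probability at least $\delta$. Put $F=M(-\infty,r_n]$. By (3.5), $F(\eta)$ and all the $F(\eta-x)$ are simultaneously near 0 or simultaneously near 1. Thus $E\,\Gamma_1\Theta(F)\to0$ while $\liminf\operatorname{var}\Theta(F)\ge\delta^2$, a contradiction. □

PROOF OF THEOREM 2.2. By Theorem 2.1 we may normalize $t_n$ by constants so that $g_n$ is tight in the affine group. Choose $p$ so near $1-e^{-c}$ that all atoms of $G$ have mass less than $q$, and so that $p<1/2$ if $c<\log2$. Put $\mathscr K=\{g:q\,gG\le G\}$. We need the following fact:
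$$\mu_n\to G,\ \ \nu_n\to G,\ \ q\,f_n\nu_n\le\mu_n\quad\Longrightarrow\quad(f_n)\text{ is relatively compact, with limit points in }\mathscr K.\tag{3.6}$$
Here the $f_n$ are affine maps. Indeed, $f_n\nu_n$ is tight, and its limit points are at most $G/q$, hence nondegenerate. Convergence of types gives (3.6). In particular $\mathscr K$ is compact.

A *typical sequence* is a sequence of outcomes, indexed by a subsequence of the integers, along which $g_n$ converges to some $g_0$ and a prescribed countable family of $o_p(1)$ quantities tends to zero. Any sequence of events whose probabilities do not tend to zero contains a typical sequence. So it suffices to verify $o_p(1)$ bounds along subsequences of typical sequences. The family is understood to contain all the quantities needed that have already been shown to be $o_p(1)$.

(i) *Single observations.* Let $\varphi$ be a test function and $F=\int\varphi\,dM$. By Lemma 3.6 and tightness, (2.3) is equivalent to
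$$\max_{x\in\eta}|D_xF(\eta)|\to_p0\quad\text{for every }\varphi.\tag{3.7}$$
We prove this when $c<\log2$. Fix $\varepsilon>0$. Put $J(\zeta)=\{x:|F(\zeta+x)-F(\zeta)|>\varepsilon\}$ and $\Lambda=\lambda\{J(\eta)\}$. By the Mecke formula it suffices to show that $E\Lambda\to0$.

Suppose distinct points $x_1,\dots,x_k\in\zeta$ all lie in $J(\zeta-x_1-\dots-x_k)$. Then each belongs to a set $S$ with $|S|\le k$ and $|D_SF(\zeta)|>2^{-k}\varepsilon$. By (3.4) there are boundedly many such tuples. The Mecke formula therefore gives, for any measurable class $\mathscr B$ of configurations,
$$E\int_{J(\eta)^k}I(\eta+x_1+\dots+x_k\in\mathscr B)\,d\lambda^k\le C_kP(\eta\in\mathscr B).\tag{3.8}$$
In particular $E\Lambda^2$ is bounded, and we need only show that $\Lambda\to_p0$.

Let $\mathscr B_n=\{\zeta:\inf_gd(g^{-1}M(\zeta),G)>\varepsilon_n\}$, where $\varepsilon_n\to0$ so slowly that $P(\eta\in\mathscr B_n)\to0$. If $\Lambda\not\to_p0$, there is a typical sequence on which $\Lambda\ge\delta>0$ and the integrals in (3.8), with $\mathscr B=\mathscr B_n$, tend to zero for every $k$. Sample independently from $\lambda$ normalized on $J(\eta)$. We can thus choose points $x_{n1},x_{n2},\ldots\in J(\eta)$ such that, for every finite $S\subset\mathbb N$, the set $\eta_S=\eta\cup\{x_{ni}:i\in S\}$ eventually lies outside $\mathscr B_n$.

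By (3.5), (3.6) and induction on $|S|$, along a subsequence $M(\eta_S)\to g_SG$, with $g_S$ in the compact set $g_0\mathscr K^{|S|}$. Condition on which added points survive the thinning, and take a further subsequence. This gives
$$g_SG=\sum_{R\subset S}p^{|R|}q^{|S\setminus R|}Q_R.$$
The laws $Q_R$ satisfy $p^{|R|}Q_R\le g_RG$, so they lie in a compact set depending only on $|R|$. By Ramsey's theorem and a diagonal argument, there is an infinite set of indices within which $Q_R$ converges to a law $Q_j$ as $\min R\to\infty$ with $|R|=j$, for every $j$. The resulting mixtures $M_k$ are all of type $G$, yet $|\int\varphi\,d(M_1-M_0)|\ge\varepsilon$. This contradicts Lemma 3.3.

From now on $c$ is arbitrary and (3.7) holds.

(ii) *Pairs of observations.* Let $U(\zeta)$ be the vector with coordinates $I(x\in\zeta)D_xF(\zeta)$, and let $Z=\sum_xU_x^4$. By (3.4), the quantities $\|U\|$, $\sum_y\|D_yU\|^2$ and $\sum_{y\ne z}\|D_{yz}U\|^2$ are bounded. Taylor's theorem gives
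$$|D_{yz}Z|\le C(\|D_{yz}U\|+\|D_yU\|\,\|D_zU\|),$$
so $\Gamma_2Z$ is bounded. Also $EZ^2\to0$ by (3.7). By (3.2) and the Cauchy–Schwarz inequality, $E\,\Gamma_1Z\to0$. Hence $\max_yZ(\eta-y)\to_p0$, and so
$$\max_{x\ne y}|D_{xy}F(\eta)|\to_p0.\tag{3.9}$$

(iii) *Diffuse perturbations.* As $\delta\to0$, $I_\delta(gG)\to I_0(G)$ uniformly on compact sets of $g$. So if $\delta_n\to0$ slowly enough, each of the countably many functionals
$$\Delta=\{I_{\delta_n}(M)-I_0(G)\}^2\in\mathscr A$$
tends to zero in probability, and Lemma 3.5 applies to it.

Take a typical sequence. Let $\zeta$ be $\eta$ or $\eta-y_n$, for any points $y_n$. By (3.7), $M(\zeta)\to g_0G$. Let $w=w_n\in\mathbb R^\zeta$ have bounded norm, with $\max|w_x|\to0$. Put $\kappa=v(G)p/q$. We claim that, along a subsequence,
$$M(\zeta;hw)\to g_0\gamma_{\beta h}G\quad\text{for all real }h,\qquad\beta^2\le\kappa\lim\|w\|^2.\tag{3.10}$$

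Write $w=w^+-w^-$ and $W_n^\pm=\sum w_x^\pm(\xi_x-p)/q$. Given the thinning $\zeta^p$, draw a variable from $Q(\zeta^p)$. Along a subsequence, this variable and $W_n^\pm$ converge jointly to $(T,W^+,W^-)$. Here $W^\pm$ are independent centred normal variables, whose variances satisfy $s_++s_-=(p/q)\lim\|w\|^2$.

For real $h_\pm$, consider the product in (3.3) for the vector $h_+w^++h_-w^-$. It is eventually positive, is bounded in $L^2$, and equals $\exp\{\sum_\pm(h_\pm W_n^\pm-h_\pm^2s_\pm/2)+o_p(1)\}$. Hence
$$M(\zeta;h_+w^++h_-w^-)\to\mu_{h_+,h_-}=E\Big[\exp\sum_\pm(h_\pm W^\pm-h_\pm^2s_\pm/2);\,T\in\cdot\Big].$$
This law is equivalent to $g_0G$, so it is nondegenerate.

For $h_\pm\le0$, form $\zeta'$ by deleting points with probabilities $-h_+w_x^+-h_-w_x^-$. The Efron–Stein inequality and (3.4) give $\operatorname{var}F(\zeta')\le C\max|w_x|\to0$ for every test function. Thus $M(\zeta')\to\mu_{h_+,h_-}$ in probability. Also $E\Delta(\zeta')\to0$ by Lemma 3.5, since deleting $y_n$ amounts to setting one coordinate equal to $-1$. By Lemma 3.4, $\mu_{h_+,h_-}$ is of type $G$.

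Each $I_0(\mu_{h_+,h_-})$ is entire in $(h_+,h_-)$ and constant on a real quadrant, so it is constant. Lemma 3.4 now shows that $\mu_{h_+,h_-}$ is of type $G$ for all real $h_\pm$. Apply Lemma 3.2 to $g_0^{-1}T$ and $W^+-W^-$ to obtain (3.10).

By (3.3), $|F(\zeta;hw)|\le Ce^{C|h|^2}$ for complex $h$. By Vitali's theorem, (3.10) may therefore be differentiated in $h$ after integration against a test function.

As a first consequence,
$$\max_y\sum_{x\ne y}|D_{xy}F(\eta)|^2\to_p0.\tag{3.11}$$
To see this, let $y_n$ attain the maximum, and take $w_x=D_{xy_n}F(\eta)$, $w_{y_n}=0$. By (3.9), we may apply (3.10) at $\eta$ and at $\eta-y_n$, obtaining constants $\beta$ and $\beta'$. For each $h$, eventually $qM(\eta-y_n;hw)\le M(\eta;hw)$. So $\gamma_{(\beta'-\beta)h}\in\mathscr K$ for all real $h$, and compactness forces $\beta=\beta'$. The derivatives of $F(\eta;hw)$ and $F(\eta-y_n;hw)$ at zero therefore have the same limit. Their difference is $\|w\|^2$, which proves (3.11).

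(iv) *Smooth functions of the normalization.* Let $f$ be a smooth real function of compact support on the affine group. There are a finite vector $\boldsymbol\varphi$ of test functions and a smooth, compactly supported $\Theta$ such that
$$f(g)=\Theta\Big\{\int\boldsymbol\varphi\,d(gG)\Big\}\quad\text{for all }g.$$
Indeed, if $\int(a+bx)\varphi'(x)\,(gG)(dx)=0$ for all $\varphi$, then $(a+bx)(gG)(dx)$ is a multiple of Lebesgue measure. The multiple is zero because $G$ is finite, and then $a=b=0$ because $G$ is nondegenerate. So two test functions give coordinates near any given $g$. By convergence of types, finitely many more separate a smaller neighbourhood of $g$ from the complement of that coordinate patch. A partition of unity gives $\Theta$.

Put $\mathbf F=\int\boldsymbol\varphi\,dM$ and $H=\Theta(\mathbf F)$. Then $H(\eta)-f(g_n)\to_p0$, and $H$, $\Gamma_1H$, $\Gamma_2H$ are uniformly bounded. Write $H_x=D_xH$, and let $D^2H$ be the symmetric matrix with entries $H_{xy}=D_{xy}H$ and zero diagonal. Let $\partial f(g)$ be the derivative of $f(g\gamma_t)$ at $t=0$. We claim that
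$$\begin{gathered}\max_x|H_x|\to_p0,\qquad\max_y\sum_xH_{xy}^2\to_p0,\\ \Gamma_1H\le\kappa|\partial f(g_n)|^2+o_p(1),\qquad\|D^2H\|\le\kappa|\partial^2f(g_n)|+o_p(1).\end{gathered}\tag{3.12}$$

Along a typical sequence, (3.7), (3.9) and Taylor's theorem give, uniformly in $x\neq y$,
$$\begin{aligned}H_x&=\Theta'D_x\mathbf F+o(|D_x\mathbf F|),\\ H_{xy}&=\Theta'D_{xy}\mathbf F+\Theta''(D_x\mathbf F,D_y\mathbf F)+o(|D_{xy}\mathbf F|+|D_x\mathbf F||D_y\mathbf F|).\end{aligned}$$
With (3.11), this proves the first line of (3.12). For $w$ as in (iii), compare these expansions with the first two derivatives of $\Theta\{\mathbf F(\eta;hw)\}$, which converges to $f(g_0\gamma_{\beta h})$. We find
$$\sum w_xH_x\to\beta\,\partial f(g_0),\qquad\sum w_xw_yH_{xy}\to\beta^2\partial^2f(g_0).$$
The choice $w_x=H_x$ gives the bound on $\Gamma_1H$.

For the last bound, take a unit eigenvector for an eigenvalue of largest modulus, and set to zero its coordinates of modulus above $\varepsilon_n$. This changes the quadratic form by at most $2\varepsilon_n^{-1}\max_y(\sum_xH_{xy}^2)^{1/2}$, which tends to zero if $\varepsilon_n\to0$ slowly. The remaining vector is admissible in (iii). This proves (3.12).

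(v) *One coordinate is constant.* On the affine group use coordinates $(S,R)=(A,\log B)$ in case (a), and $(S,R)=(\log B,A+\alpha B)$ in case (b). Then $\partial=e^R\,\partial/\partial S$ and $\partial=\partial/\partial S$, respectively.

Take $f=\omega(S/L)\chi(R)$, where $\omega,\chi$ are test functions and $\omega(0)=1$. By (3.12) and the Poincaré inequality, $\limsup\operatorname{var}f(g_n)=O(L^{-2})$. Letting $L\to\infty$ shows that $R$ is constant under every subsequential limit law of $g_n$. After a bounded adjustment of the normalizing constants, $R(g_n)\to_p0$. This gives the convergence assertions in (a) and (b), and $S_n=S(g_n)$ is tight.

(vi) *The other coordinate is normal.* Pass to a subsequence on which $S_n$ converges in law, say to $S_\infty$. Now take $f=L\omega(S/L)\chi(R)$, where $\chi=1$ near zero, $\omega(s)=s$ on $[-1,1]$, and $|\omega'|\le1$. By (3.12),
$$\Gamma_1H\le\kappa+o_p(1),\qquad\|D^2H\|\le C/L+o_p(1),$$
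with $C$ independent of $L$.

For $0<t<1$, let $\zeta_0,\zeta_1,\zeta_2$ be independent Poisson processes with intensities $t\lambda$, $(1-t)\lambda$, $(1-t)\lambda$. Evaluate unprimed quantities at $\zeta_0\cup\zeta_1$ and primed quantities at $\zeta_0\cup\zeta_2$. The covariance identity for Poisson functionals [15, Chapter 20], with the Mecke formula, states that for bounded $\Psi$,
$$E\{\Psi(H-EH)\}=\int_0^1t^{-1}E\sum_{x\in\zeta_0}(D_x\Psi)H_x'\,dt.\tag{3.13}$$

Put $V_t=\sum_{x\in\zeta_0}H_xH_x'$. Since $\zeta_0$ is a thinning of either union, $E|V_t|\le tE\,\Gamma_1H$. Deleting $y\in\zeta_1$ changes $V_t$ by $\sum_{x\in\zeta_0}H_{xy}H'_x$, and symmetrically for $y\in\zeta_2$. Deleting $y\in\zeta_0$ changes it by
$$H_yH'_y+\sum_{x\in\zeta_0}(H_{xy}H'_x+H_xH'_{xy}-H_{xy}H'_{xy}).$$
The sum over $y$ of the squared changes is bounded. The terms $H_yH'_y$ and $\sum_x H_{xy}H'_{xy}$ contribute $o_p(1)$, by the first line of (3.12). The other terms contribute at most $CL^{-2}+o_p(1)$. The Poincaré inequality gives $\limsup\operatorname{var}V_t\le CL^{-2}$.

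Use (3.13) with $\Psi=H$ and with $\Psi=e^{iuH}$. We have $D_xe^{iuH}=iue^{iuH}H_x+O(H_x^2)$, and the remainder contributes at most $C(E\sum H_x^4)^{1/2}\to0$. Therefore
$$\limsup_n\big|E\{(H-EH)e^{iuH}\}-iu\operatorname{var}(H)Ee^{iuH}\big|\le|u|\int_0^1\min\{2\kappa,\,C/(Lt)\}\,dt.$$
The right-hand side tends to zero as $L\to\infty$.

For fixed $L$, $H$ is bounded and converges in law to $L\omega(S_\infty/L)$, whose variance is at most $\kappa$. By Fatou's lemma $\operatorname{var}S_\infty\le\kappa$, and then $L\omega(S_\infty/L)\to S_\infty$ in $L^2$ by dominated convergence. Hence
$$E\{(S_\infty-ES_\infty)e^{iuS_\infty}\}=iu\operatorname{var}(S_\infty)Ee^{iuS_\infty},$$
so $S_\infty$ is normal. Letting $p\downarrow1-e^{-c}$ gives (2.4).

(vii) *The converse.* Write $G$ as the law of $\gamma_W(Y)$, where $W$ has variance $\sigma^2/(e^c-1)$, and let $y(\cdot)$ be the quantile function of $Y$. Let $X_i=(Z_i,U_i)$ have independent standard normal and uniform components. Let $\bar Z^\circ$ be the mean of $Z$ over the distinct observations among $X_2^*,\dots,X_m^*$. Put
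$$T^*=\gamma_{\sigma\sqrt n\bar Z^\circ}\{y(U_1^*)\},\qquad g_n=\gamma_{\sigma\sqrt n\bar Z}.$$
By the central limit theorem for simple random sampling, $\sqrt n(\bar Z^\circ-\bar Z)$ is conditionally asymptotically $N\{0,1/(e^c-1)\}$. It is conditionally independent of $U_1^*$, which is asymptotically uniform. Both limits hold uniformly under omission of one index, since $\max|Z_i|=o_p(\sqrt n)$. So (2.1) and (2.3) hold, and $S_n=\sigma\sqrt n\bar Z$. □

PROOF OF THEOREM 2.3. Now let $p=1-e^{-c}$, so that $r=q/p<1$. Let $(\mu_s)_{s>0}$ be a measurable family of laws with
$$r\mu_{s'}\le\mu_s\quad\text{whenever }s<s'.\tag{3.14}$$
Take $X_i=(V_i,U_i)$ uniform on the unit square, and let $\tau_1<\tau_2<\cdots$ be the ordered values of $nV_i$. Let $s_1<\dots<s_D$ be those that occur among $X_2^*,\dots,X_m^*$. Pairing consecutive terms and using (3.14) shows that
$$\frac{1+r}{1-(-r)^D}\sum_{j=1}^D(-r)^{j-1}\mu_{s_j}$$
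is a probability law. Let $T^*$ be its $U_1^*$-quantile.

Any fixed number of observations enter the resample asymptotically independently, each with probability $p$. So the conditional mean of the coefficient of $\mu_{\tau_i}$ tends to
$$(1+r)p(q-pr)^{i-1}=I(i=1).$$
The mean absolute sum of the coefficients with $i>k$ has upper limit at most $C(q+pr)^k$, and $q+pr<1$. The empirical law of the $U_i$ is asymptotically uniform. It follows that $d_K(\hat G_n,\mu_{\tau_1})\to_p0$.

Let $y(s)$ be the $(1-e^{-s})$-quantile of $H$. Since $\tau_1$ is asymptotically standard exponential, $y(\tau_1)$ converges in law to $H$.

For (a), let $G$ have density $(2L)^{-1}e^{-|x|/L}$, and let $\mu_s$ be its translate by $y(s)$. Because $y$ is bounded, (3.14) holds for large $L$. Take $A_n=y(\tau_1)$ and $B_n=1$.

For (b), let $Y$ have law $H$, and let $\mu_s$ be the law of $1+Y/\{2K+y(s)\}$. The supports decrease with $s$. On the smaller of two supports, the ratio of the densities tends uniformly to one as $K\to\infty$. So (3.14) holds for large $K$. Take
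$$B_n=\{2K+y(\tau_1)\}^{-1},\qquad A_n=1-KB_n.$$
Then (2.1) holds with $G$ the law of $K+Y$, and $A_n/B_n=K+y(\tau_1)$ converges in law to $G$.

When $m=n$, redefine $t_n$ to equal $A_n$ on arguments without ties. This changes $\hat G_n$ by at most $n!/n^n$ in total variation. □
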